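# How many localized states can a chaotic spectrum hide? A sharp exponent when the level density is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localized states of a quantum chaotic system are usually identified from their eigenvectors, because a vanishing fraction of them is thought to be masked in the spectrum. We determine how far this masking goes in a random matrix model. About $N$ generic levels follow a circular ensemble of index $\beta\ge1$ after unfolding. The mean level density is unknown, bounded below, and of Hölder smoothness $s\ge1$. About $N^b$ localized levels are added independently and uniformly, and may shift nearby levels slightly. We obtain an explicit exponent $b_*(\beta,s)$. For $0<b<b_*$, no function of the eigenvalues detects the localized levels better than a guess, asymptotically and in the worst case. For $b_*<b<1$, a simple scan detects them. The exponent is $1/(2s+2)$ in the orthogonal class, $(1-\sqrt{s/(s+1)})^2$ in the unitary class, and zero in the symplectic class.

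## I. INTRODUCTION

The unfolded levels of a classically chaotic system are expected to follow random matrix theory [1]. Many such systems also possess exceptional eigenstates, such as scars [2] and bouncing ball modes, whose share of the spectrum vanishes in the semiclassical limit.

Tekur, Kumar and Santhanam [3] argued that the generic levels then swamp any trace of these states in fits to the whole spectrum. They therefore selected localized states by eigenvector entropy, and computed the distribution of the adjacent spacing ratios in a $3\times3$ model. Ratios [4] were chosen so that the mean level density need not be known. It is natural to ask how far this method can be improved. If the density is unknown, can a better statistic dispense with the eigenvectors as well?

Earlier results treat other regimes. Spacing and ratio distributions are known for superpositions in fixed proportions [5,6]. Dyson's $F$ statistic and its successors look for missing or spurious nuclear resonances in a sequence whose mean density is known or fitted [7,8]. The number rigidity of the sine processes [9] implies that one extra level in a prescribed window can be detected in an infinite, exactly unfolded spectrum. Sharp detection boundaries are known for sparse signals in independent or correlated Gaussian noise [10]. We know of no earlier bound that holds for all statistics of a random matrix spectrum with unknown density and a vanishing fraction of added levels.

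In this work such a bound is proved, together with a test that attains its exponent. In both symmetry classes studied in [3], a power of $N$ localized levels can be hidden completely. That power is at most $1/4$, and it is smaller when time-reversal symmetry is broken.

## II. RANDOM MATRIX MODEL

Levels are taken to be eigenphases on the circle, as for a Floquet operator. Configurations $z=\{\theta_1,\dots,\theta_n\}$ are integrated against $d\theta_1\cdots d\theta_n/n!$, with a sum over $n$ when $n$ is not fixed. The circular $\beta$ ensemble has density

$$P_n(z)=c_n\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^\beta,\qquad c_n=\frac{n!\,\Gamma(1+\beta/2)^n}{(2\pi)^n\,\Gamma(1+\beta n/2)}.$$

Fix $\beta\ge1$, $s\ge1$ and $R>1$. The mean density $\rho$ is any function on the circle with average 1, $\rho\ge1/R$ and $\|\rho\|_{C^s}\le R$. Here $C^s$ means that the derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s+1-\lceil s\rceil$. Thus $s=1$ describes a Lipschitz density. The unfolding map is $U(\theta)=\int_0^\theta\rho$, and the generic levels have law

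$$P_{n,\rho}(z)=P_n(Uz)\prod_j\rho(\theta_j). \tag{1}$$

An observer sees one unlabelled spectrum and must choose between two hypotheses.

* $\mathsf H_0$: the spectrum has law (1), for some $\rho$ and some $n\in[N/2,2N]$.
* $\mathsf H_1(m)$: between $m$ and $2m$ localized levels are added to such a spectrum, independently and uniformly. Each level within $(\log N)/N$ of a localized one may then be moved, in any manner, by at most $(\log N)/N$.

The displacements allow for local level repulsion of the kind studied in [3]. Zero displacement corresponds to zero coupling.

The risk of a test is its largest false alarm probability under $\mathsf H_0$ plus its largest miss probability under $\mathsf H_1(m)$. Let $\mathcal R_N(m)$ be the infimum of the risk over all tests. Guessing has risk 1.

## III. DETECTION THRESHOLD

Put $a=1/(s+1)$ and $x_+=\max(x,0)$, and define

$$b_*=\begin{cases}a\,(1-\beta/2), & \beta\le2(1-a),\\[3pt] \big(1-\sqrt{\beta(1-a)/2}\,\big)_+^2, & \beta>2(1-a).\end{cases} \tag{2}$$

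**Theorem.** *Let $\beta\ge1$, $s\ge1$ and $R>1$ be fixed, and let $N\to\infty$.*

1. *If $0<b<b_*$, then $\mathcal R_N(N^b)\to1$. Moreover, for any rule that selects one level from the spectrum, the worst-case probability under $\mathsf H_1(N^b)$ of selecting a localized level tends to 0. Both statements hold already at zero displacement.*
2. *If $b_*<b<1$, then $\mathcal R_N(N^b)\to0$.*
3. *If $\beta(1-a)>2$, then $\mathcal R_N(1)\to0$.*

The arguments are outlined here and given in full in the Appendices.

### A. Lower bound

A $C^s$ density can create or remove about one level in each arc of length $N^{-a}$. We choose $\rho$ at random so that it screens the logarithmic repulsion beyond a distance $1/K$, with $K$ slightly below $N^a$. Averaged over $\rho$ and $n$, the generic spectrum is then close in total variation to a Gibbs gas of strictly finite range.

This gas has of order $K$ conditionally independent cells. It therefore suffices to bound a moment of the likelihood ratio for inserting one level into one cell. The outcome is that detection is impossible if, for some $0<\lambda<1/\beta$,

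$$b<\frac{\lambda}{1+\lambda}\Big[a-(1-a)\Big(\frac{\beta(1+\lambda)}2-1\Big)_+\Big]. \tag{3}$$

Optimizing over $\lambda$ gives (2).

Three ingredients are borrowed. The change of variables is Johansson's method, used at mesoscopic scales by Lambert [11]. The average over densities is a Hubbard–Stratonovich transformation. The moment is estimated scale by scale around the inserted level, as is done for multiplicative chaos [12].

### B. Upper bound

Let $v$ be smooth, even and supported in $[-1,1]$, with $v(0)=1$ and $\int\theta^jv(\theta)d\theta=0$ for integers $0\le j\le s$. For $a\le a_1<a_2<1$ set $K=N^{a_1}$, $L=N^{a_2}$, $\sigma=\log(L/K)$, and

$$f(\theta)=\int_K^Lv(r\theta)\frac{dr}r,\qquad F(x)=\sum_jf(\theta_j-x). \tag{4}$$

This is a variant of Dyson's $F$ statistic. The vanishing moments make it insensitive to $\rho$, so no unfolding is needed. The test reports localized states if

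$$F(x)>(1+\epsilon)\sqrt{2\sigma\log L/\beta} \tag{5}$$

at one of $\lceil L\rceil$ equally spaced points $x$. For small $\epsilon$ it succeeds when

$$b<a_1\quad\text{and}\quad\sqrt b+\sqrt{\beta(a_2-a_1)/2}>\sqrt{a_2}. \tag{6}$$

## IV. APPLICATION TO THE THREE SYMMETRY CLASSES

| Class | $b_*$ | $s=1$ | $s=2$ |
|---|---|---|---|
| $\beta=1$ | $1/(2s+2)$ | $0.250$ | $0.167$ |
| $\beta=2$ | $(1-\sqrt{s/(s+1)})^2$ | $0.086$ | $0.034$ |
| $\beta=4$ | $0$ | $0$ | $0$ |

For $\beta=1,2$ and $0<b<b_*$, the sample of localized levels used in [3] cannot be assembled from the eigenvalues. Eigenvectors or other outside information are indispensable. For $\beta=4$ and $s>1$, even one localized level is detected.

As a heuristic guide, $s=1$ leaves the density free on the scale of $\sqrt N$ levels. This is also the scale on which short periodic orbits make the spectrum of a planar billiard nonuniversal [13].

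## V. CONCLUSION

In the model of Sec. II, the number of localized levels that a chaotic spectrum can hide is $N^{b_*+o(1)}$. Below this number, the masking anticipated in [3] affects every spectral statistic. Above it, the eigenvalues reveal the presence of localized states without unfolding, although their fraction vanishes. We have not treated the boundary $b=b_*$, densities rougher than Lipschitz, or states coupled strongly enough to spread over a power of $N$ levels.

## APPENDIX A: CHANGING THE MEAN DENSITY

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on fixed parameters, and $n\in[N/2,2N]$ throughout. Put $B=\log^2N$ and $\hat u(x)=\int u(\theta)e^{-ix\theta}d\theta$. For a signed measure, $\|\nu\|$ is the supremum of $|\nu(J)|$ over arcs $J$. Write

$$\ell(\theta)=-\log|1-e^{i\theta}|=\sum_{k\ge1}\frac{\cos k\theta}k.$$

Two published facts about $P_n$ are used.

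* **Rigidity** [14]. There is a constant $C_\beta$ such that $\|\sum_j\delta_{\theta_j}-n\,d\theta/2\pi\|\le C_\beta\log n$ with probability tending to 1.
* **Morris integral** [15]. For fixed $t>-1$,

$$\mathbb E\prod_j|1-e^{i\theta_j}|^t=\prod_{j=0}^{n-1}\frac{\Gamma(1+\beta j/2)\,\Gamma(1+t+\beta j/2)}{\Gamma(1+t/2+\beta j/2)^2}\asymp n^{t^2/2\beta}. \tag{A1}$$

We allow a fixed extra charge $\tau>-1/\beta$ at the origin. Put

$$X=\sum_j\delta_{\theta_j}+\tau\delta_0,\qquad p_k=\int e^{-ik\theta}dX,\qquad P_n^\tau(z)=P_n(z)\,e^{-\beta\tau\sum_j\ell(\theta_j)}.$$

Fix $\delta>0$. Call a smooth real function $\mu=\sum_{k\ne0}\mu_ke^{ik\theta}$ *admissible* if

$$\|\mu'\|_1+\|\mu\|_2^2\le N^{1-\delta},\qquad\|\mu''\|_\infty\le N^3.$$

With it we associate $\rho=1+\mu/(n+\tau)$, the unfolding map $U$ of $\rho$, and the neutral measure $\nu=X-(n+\tau)\rho\,d\theta/2\pi$.

**Lemma 1.** *Uniformly over admissible $\mu$ and configurations with $\|\nu\|\le\log^4N$,*

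$$P_n^\tau(Uz)\prod_j\rho(\theta_j)=P_n^\tau(z)\,e^{\Lambda(\mu,p)+o(1)},\qquad\Lambda(\mu,p)=\frac\beta2\sum_{k\ge1}\frac{|p_k|^2-|p_k-\mu_k|^2}k.$$

*Proof.* The function $G(x,y)=\ell(x-y)-\ell(Ux-Uy)$ is smooth, with $G(x,x)=\log\rho(x)$. The logarithm of the left side divided by $P_n^\tau(z)$ equals

$$\frac\beta2\iint G\,dX\,dX+\Big(1-\frac\beta2\Big)\sum_j\log\rho(\theta_j)-\frac{\beta\tau^2}2\log\rho(0). \tag{A2}$$

The map $U$ sends $\rho\,d\theta$ to Lebesgue measure, and $\ell$ has mean zero. Hence

$$\int G(x,y)(n+\tau)\rho(y)\,dy=\int\ell(x-y)\mu(y)\,dy.$$

The first term of (A2) is therefore exactly $\Lambda+\frac\beta2\iint G\,d\nu\,d\nu$.

Integration by parts gives $|\iint G\,d\nu\,d\nu|\le\|\nu\|^2\iint|\partial_x\partial_yG|$. Let $d\le\pi$ be the distance between $x$ and $y$, and let $\bar\rho$ be the average of $\rho$ between them. Since $\ell''(d)-d^{-2}$ is smooth for $|d|<2\pi$,

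$$\partial_x\partial_yG=\frac{\rho(x)\rho(y)-\bar\rho^2}{\bar\rho^2d^2}+O(\|\rho-1\|_\infty).$$

The numerator is both $O(\int_x^y|\rho'|)$ and $O(N^4d^2)$. Use the first bound for $d>N^{-5}$ and the second otherwise. As $\|\rho-1\|_\infty\le\|\rho'\|_1\lesssim N^{-\delta}$, this gives $\iint|\partial_x\partial_yG|\lesssim N^{-\delta}\log N$.

Finally, $\log\rho(0)=o(1)$, and

$$\int\log\rho\,dX=\int\log\rho\,d\nu+(n+\tau)\int\rho\log\rho\,\frac{d\theta}{2\pi}=O\Big(\|\nu\|\,\|\rho'\|_1+\frac{\|\mu\|_2^2}N\Big)=o(1).\qquad∎$$

## APPENDIX B: PROOF OF THE LOWER BOUND

Here $K=N^{a-\delta}$ with $\delta$ small. Since $s\ge1$, we have $K^2\le N^{1-2\delta}$.

### 1. The screened gas

Choose a smooth even $u\ge0$, supported in $[-1,1]$, with $u(0)=1$ and $\hat u\ge0$. A normalized self-convolution of an even bump will do. For $|\theta|\le\pi$ define

$$g(\theta)=\int_K^\infty u(r\theta)\frac{dr}r,\qquad\omega_k=\frac1\pi\int_{|k|/K}^\infty\hat u,\qquad h(\theta)=\sum_{k\ge1}\frac{\omega_k\cos k\theta}k.$$

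The numbers $\omega_k$ decay rapidly in $|k|/K$, and $1-\omega_k\asymp\min(1,|k|/K)$. Computing Fourier coefficients gives $g=g_0+\ell-h$, with $g_0=\hat u(0)/2\pi K$. Also $h(0)=\log K+O(1)$, and

$$\Big(\log\frac1{K|\theta|}-C\Big)_+\le g(\theta)\le\Big(\log\frac1{K|\theta|}\Big)_+. \tag{B1}$$

Draw $n\in[N/2,2N]$ with probability

$$\varpi(n)\propto c_n^{-1}(c_{N+1}/c_N)^n\,e^{-\beta g_0(n-N)^2/2}.$$

The second differences of $\log c_n$ are $O(1/N)=o(g_0)$, so $n-N$ has Gaussian tails on the scale $\sqrt K$. In particular $\sum_n\varpi(n)e^{tg_0(n-N)}=O(1)$ for fixed $t$.

Independently, draw $\mu_k$ for $k\ge1$ as independent centred complex Gaussians with

$$\mathbb E|\mu_k|^2=\frac{2k}\beta\,\frac{\omega_k}{1-\omega_k}.$$

Let $\mathcal A$ be the event that $\|\mu^{(\alpha)}\|_\infty\le K^{\alpha+1}\log^3N$ for all integers $0\le\alpha\le s+1$. On $\mathcal A$, the function $\mu$ is admissible and $\|\mu\|_{C^s}\lesssim K^{s+1}\log^3N=o(N)$. Thus $\rho=1+\mu/n$ is an allowed density.

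The pointwise variance of $\mu^{(\alpha)}$ is $O(K^{2\alpha+2})$. A Gaussian union bound on a polynomially fine grid gives $\|\mu^{(\alpha)}\|_\infty\le K^{\alpha+1}\log N$ with probability $1-o(1)$. Hence

$$\bar P(z)=\varpi(n)\,\mathbb E[1_{\mathcal A}P_{n,\rho}(z)]$$

is a mixture of laws from $\mathsf H_0$, of total mass $1-o(1)$.

For a deterministic smooth function $\kappa$ of mean zero, completing the square in each mode gives

$$\mathbb E\,e^{\Lambda(\mu+\kappa,p)}=e^{\Lambda(\kappa,p)}\prod_{k\ge1}(1-\omega_k)\exp\frac{\beta\omega_k|p_k-\kappa_k|^2}{2k}. \tag{B2}$$

Under the law of $\mu$ tilted by $e^{\Lambda(\mu+\kappa,p)}$, one has

$$\mu_k=\omega_k(p_k-\kappa_k)+\xi_k, \tag{B3}$$

where the $\xi_k$ are independent centred complex Gaussians of variance $2k\omega_k/\beta$.

Take $\tau=0$ and define $q(z)=\varpi(n)P_n(z)\,\mathbb Ee^{\Lambda(\mu,p)}$. We have

$$\sum_{k\ge1}\frac{\omega_k|p_k|^2}k=nh(0)+2\sum_{i<j}h(\theta_i-\theta_j).$$

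Therefore (B2) and the choice of $\varpi$ yield

$$q(z)=\text{const}\cdot\zeta^n\exp\Big(-\beta\sum_{i<j}g(\theta_i-\theta_j)\Big), \tag{B4}$$

$$\zeta=\frac{c_{N+1}}{c_N}\,e^{\beta h(0)/2+\beta g_0(N-1/2)}\asymp N(K/N)^{\beta/2}e^{\beta g_0N}.$$

By (B1), this gas has range $1/K$.

Let $\mathcal G_B$ be the set of configurations in which every arc $J$ of length at most $1/K$ contains $N|J|/2\pi$ levels, up to an error of at most $B$. Cutting the circle into such arcs and integrating by parts shows that, on $\mathcal G_B$,

$$\Big|\sum_j\phi(\theta_j)-N\int\phi\,\frac{d\theta}{2\pi}\Big|\lesssim B\big(K\|\phi\|_1+\|\phi'\|_1\big). \tag{B5}$$

Here $\|\phi'\|_1$ denotes total variation if $\phi$ has jumps. In particular $|n-N|\lesssim BK$.

Let $Q$ be $q1_{\mathcal G_B}$, normalized to a probability. Put $\eta=u/\hat u(0)$, $\eta_L(\theta)=L\eta(L\theta)$ and $g_L=g*\eta_L$. Define the potentials

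$$Y_L=\sum_jg_L(\theta_j)-Ng_0,\qquad Y_\infty=\sum_jg(\theta_j)-Ng_0.$$

**Lemma 2.** *We have $d_{\rm TV}(Q,\bar P)\to0$, $Q(\mathcal G_{B/2})\to1$ and $\int_{\mathcal G_B}q\to1$. For fixed real $t$ and $K\le L\le N^{1-2\delta}$,*

$$\int_{\mathcal G_{2B}}q\,e^{tY_L}\lesssim(L/K)^{t^2/2\beta}. \tag{B6}$$

*For fixed $0<t<1$,*

$$\int_{\mathcal G_{2B}}q\,e^{tY_\infty}\lesssim(N/K)^{t^2/2\beta}. \tag{B7}$$

*Proof.* Fix $z\in\mathcal G_{2B}$ and a charge $\tau$. Let $\kappa$ be either $0$ or $(t/\beta)(2\pi\eta_L-1)$. We first show that, under (B3), Lemma 1 applies to $\mu+\kappa$ with probability $1-o(1)$, uniformly in $z$.

Let $W=\sum_{k\in\mathbb Z}\omega_ke^{ik\theta}$. Poisson summation and two integrations by parts give

$$|W^{(\alpha)}(\theta)|\lesssim\frac{K^{\alpha+1}}{1+K^2\theta^2},\qquad|\theta|\le\pi.$$

The odd periodic function $\Psi$ with $\Psi'=\delta_0-W/2\pi$ therefore has variation $O(1)$, and $|\Psi(\theta)|\lesssim1/(1+K|\theta|)$.

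The measure $\tilde X=X-(N+\kappa)d\theta/2\pi$ obeys the bound (B5), because $\tau$ and $\|\kappa\|_1$ are bounded. Equation (B3) reads

$$\mu=W*\tilde X-(n+\tau-N)+\xi.$$

The neutral measure associated with $\mu+\kappa$ is thus

$$\nu=(\Psi*\tilde X)'-\xi\,d\theta/2\pi.$$

By (B5), $\|W^{(\alpha)}*\tilde X\|_\infty\lesssim BK^{\alpha+1}$ and $\|\Psi*\tilde X\|_\infty\lesssim B\log N$. The pointwise variances of $\xi^{(\alpha)}$ and of the mean-zero primitive of $\xi$ are $O(K^{2\alpha+2})$ and $O(\log K)$. With probability $1-o(1)$, their suprema are at most $K^{\alpha+1}\log N$ and $B$ respectively. In that case $\mathcal A$ holds, $\mu+\kappa$ is admissible, and $\|\nu\|\le\log^4N$.

Lemma 1 now gives

$$P_n^\tau(z)\,\mathbb Ee^{\Lambda(\mu+\kappa,p)}\le(1+o(1))\,\mathbb E\Big[1_{\mathcal A}P_n^\tau(Uz)\prod_j\rho(\theta_j)\Big], \tag{B8}$$

where $\rho$ and $U$ belong to $\mu+\kappa$. We use this three times.

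*Case $\tau=0$, $\kappa=0$.* Here (B8) says that $q\le(1+o(1))\bar P$ on $\mathcal G_{2B}$. Conversely, draw $n$ and $\mu$, and then $z$ from $P_{n,\rho}$. With probability $1-o(1)$ we have $\mathcal A$, $|n-N|\le K$, $\|\mu\|_\infty\le K\log N$ and, by rigidity, $\|\nu\|\lesssim\log N$. On this event $z\in\mathcal G_{B/2}$, and Lemma 1 gives $P_{n,\rho}\le(1+o(1))P_ne^\Lambda$. Hence $\int_{\mathcal G_{B/2}}q\ge1-o(1)$. The first three assertions follow.

*Case $\tau=0$, $\kappa=(t/\beta)(2\pi\eta_L-1)$.* By (B2), $\varpi(n)$ times the left side of (B8) is

$$q(z)\exp\Big[tY_L-tg_0(n-N)-\frac{t^2}{2\beta}\sum_{k\ge1}\frac{(1-\omega_k)\hat\eta(k/L)^2}k\Big].$$

The sum is at most $\log(L/K)+O(1)$. At fixed $n$, the right side of (B8) has integral at most $1+o(1)$. Multiplying by $e^{tg_0(n-N)}$ and summing over $n$ proves (B6).

*Case $\tau=-t/\beta$, $\kappa=0$.* Now $\varpi(n)$ times the left side of (B8) is

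$$q(z)\exp\big[tY_\infty-tg_0(n-N)+t^2h(0)/2\beta\big].$$

By (A1), the right side has integral $O(N^{t^2/2\beta})$. This proves (B7) in the same way. ∎

### 2. Inserting one level

Cut the circle into an even number of equal cells, of length between $2/K$ and $3/K$. For a cell $I$ and $z\in\mathcal G_B$, put

$$M_I(z)=\frac1{|I|}\sum_{x\in z\cap I}\frac{Q(z\setminus x)}{Q(z)}.$$

**Lemma 3.** *Let $0<\lambda<1/\beta$ and $\chi=\lambda\big(\beta(1+\lambda)/2-1\big)$. Then*

$$\mathbb E_QM_I^{1+\lambda}\lesssim N^{3\delta}(N/K)^{\chi_+}.$$

*Proof.* We use the elementary identity

$$\int\sum_{x\in z}\Phi(x,z\setminus x)\,dz=\iint\Phi(x,y)\,dx\,dy. \tag{B9}$$

It shows that $\mathbb E_QM_I^{1+\lambda}$ is the mean of $M_I(y\cup x)^\lambda\,1_{\mathcal G_B}(y\cup x)$, where $y\sim Q$ and $x$ is uniform in $I$. By (B4),

$$w(x|y):=\frac{q(y)}{q(y\cup x)}=\zeta^{-1}\exp\Big(\beta\sum_{x'\in y}g(x-x')\Big).$$

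Consequently

$$M_I(y\cup x)\le Kw(x|y)+K\sum_{x'\in y,\ |x'-x|\le3/K}e^{\beta g(x-x')}\,w(x'|y\setminus x').$$

Since $Q$ is rotation invariant, we may set $x=0$ on the right. Group the points $x'$ dyadically and use (B1). The right side is then at most

$$Kw(0|y)+\sum_{L=K,2K,4K,\dots}T_L,\qquad T_L=K(L/K)^\beta\sum_{x'\in y,\ |x'|\le3/L}w(x'|y\setminus x').$$

As $\lambda<1$, it suffices to add the $\lambda$th moments of these terms.

The first term is of order $(N/K)^{\beta/2-1}e^{\beta Y_\infty}$. By (B7) with $t=\beta\lambda<1$, its $\lambda$th moment is $O((N/K)^\chi)$.

For $T_L$, put $L'=\min(L,N^{1-2\delta})$, $Y=Y_{L'}$ and $\gamma=\beta(1-\lambda)$. By (B1), a level at $|x'|\le3/L$ contributes at least $\log(L'/K)-O(1)$ to $Y$. Removing it leaves a configuration in $\mathcal G_{2B}$. So (B9) and (B6) give

$$\mathbb E_Q[T_Le^{-\gamma Y}]\lesssim(L/K)^{\beta-1}(L'/K)^{-\gamma+\gamma^2/2\beta}. \tag{B10}$$

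We also claim that

$$\mathbb E_Q[e^{\beta\lambda Y}1_{T_L>0}]\lesssim\min(1,BN/L)\,(L'/K)^{\beta\lambda^2/2}. \tag{B11}$$

For $L\le BN$ this follows from (B6). For larger $L$, let $Y(x)$ be the same potential centred at $x$. For $\alpha=1,2$ we have

$$\|(u(r\,\cdot)*\eta_{L'})^{(\alpha)}\|_1\lesssim\min(r,L')^\alpha/r.$$

Integrating against $dr/r$ and applying (B5) gives $|Y'(x)|\lesssim BL'=o(N)$. Thus $Y(x)=Y+O(1)$ for $0\le x\le1/N$.

Now bound the indicator in (B11) by the number of levels within $3/L$ of the centre, and average the centre over $[0,1/N]$ using rotation invariance. Only $O(B)$ levels can contribute, each for a fraction $O(N/L)$ of the centres. Together with (B6), this proves (B11).

Hölder's inequality, applied to (B10) and (B11) with weights $\lambda$ and $1-\lambda$, gives

$$\mathbb E_QT_L^\lambda\lesssim(L'/K)^\chi\,(L/L')^{\lambda(\beta-1)}\min(1,BN/L)^{1-\lambda}.$$

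There are $O(\log N)$ terms with $L\le BN$, each $O(BN^{2\delta}(N/K)^{\chi_+})$. Beyond $BN$ the bounds decay geometrically, like $L^{\beta\lambda-1}$. ∎

### 3. Inserting many levels

Let $m=N^b$, where $b>0$ satisfies (3). Then $b<a/2$, so $m^2/K\to0$ for small $\delta$. Add to $Q$ an independent uniform Poisson process of mean $3m/2$. Its mean number of points per cell is $\varepsilon\asymp m/K$.

First add only the points in the even cells. At a total variation cost $O(K\varepsilon^2)=o(1)$, we may instead add one uniform point to each even cell, independently with probability $\varepsilon$. We may also cancel any insertion that violates a constraint defining $\mathcal G_B$. This never happens on $\mathcal G_{B/2}$, so it costs $o(1)$.

Condition on the levels in the odd cells. No interaction in (B4), and no constraint in $\mathcal G_B$, involves two even cells. The even cells are therefore conditionally independent, both before and after the insertions. In cell $I$, the likelihood ratio of the new law to the old is

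$$D_I=1-\varepsilon A_I+\varepsilon M_I,$$

where $A_I(z)\in[0,1]$ is the probability that an insertion is accepted. Considering $D_I\le1$ and $D_I>1$ separately gives

$$(\sqrt{D_I}-1)^2\le\varepsilon^2+(\varepsilon M_I)^{1+\lambda}.$$

Squared Hellinger distance is subadditive over products and bounds squared total variation. Averaging over the conditioning and using Lemma 3, the squared total variation distance is at most

$$\sum_{I\text{ even}}\mathbb E_Q(\sqrt{D_I}-1)^2\lesssim\frac{m^2}K+N^{3\delta}\,\frac{m^{1+\lambda}}{K^\lambda}\Big(\frac NK\Big)^{\chi_+}.$$

By (3), this tends to zero for small $\delta$.

The same holds for the odd cells. Adding independent points to two laws cannot increase their distance. By the triangle inequality, the whole Poisson process therefore changes $Q$ by $o(1)$. By Lemma 2 it also changes $\bar P$ by $o(1)$.

The number of added points lies in $[m,2m]$ with probability $1-o(1)$. A mixture from $\mathsf H_0$ and a mixture from $\mathsf H_1(m)$ are thus at distance $o(1)$, and $\mathcal R_N(m)\to1$.

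It remains to show that every $0<b<b_*$ satisfies (3) for some $\lambda$.

* If $\beta\le2(1-a)$, take $\lambda=2/\beta-1$. This lies in $(0,1/\beta]$, and the right side of (3) is $a(1-\beta/2)$.
* If $2(1-a)<\beta<2/(1-a)$, take $1+\lambda=\sqrt{2/(\beta(1-a))}$. Since $a\le1/2$, we have $1<1+\lambda\le2/\sqrt\beta\le1+1/\beta$. The right side of (3) is $(1-\sqrt{\beta(1-a)/2})^2$.
* If $\beta\ge2/(1-a)$, then $b_*=0$ and there is nothing to prove.

The endpoint $\lambda=1/\beta$ is handled by continuity.

For the statement about selection, take $b<b'<b_*$ and call the Poisson points above *marked*. First add to $\bar P$ an unmarked Poisson process of mean $3N^{b'}/2$. By the result just proved, this changes the joint law of the spectrum and its marks by $o(1)$. Given the generic levels and all the Poisson points, each Poisson point is marked with probability at most $N^{b-b'}$. So any rule selects a marked level with probability $o(1)$. Part 1 is proved.

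## APPENDIX C: PROOF OF THE UPPER BOUND

Now $K$, $L$, $\sigma$ and $f$ are as in (4). All estimates are uniform in $n$ and $\rho$.

### 1. Removing the density

The unfolded generic levels $\varphi_j=U\theta_j$ have law $P_n$. By rigidity, the event

$$\mathcal D=\Big\{\Big\|\sum_j\delta_{\varphi_j}-n\,d\varphi/2\pi\Big\|\le B\Big\}$$

has probability $1-o(1)$. Put $f_x(\varphi)=f\big((\varphi-Ux)/\rho(x)\big)$ and $F_x=\sum_jf_x(\varphi_j)$. On $\mathcal D$,

$$\sum_{\text{generic}}f(\theta_j-x)=F_x+O(1). \tag{C1}$$

To see this, compare the means and then the fluctuations. We have $\int f_x=0$, while the vanishing moments of $v$ give

$$n\int f(\theta-x)\rho(\theta)\,d\theta=O(NK^{-1-s})=O(1).$$

Since $\rho$ is Lipschitz, the difference between $v(r(U^{-1}\varphi-x))$ and $v(r(\varphi-Ux)/\rho(x))$ has total variation $O(1/r)$. The fluctuating parts in (C1) therefore differ by $O(B/K)$.

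### 2. Exponential moments

Let $V=tf_x+t'f_{x'}=\sum_kV_ke^{ik\varphi}$, with $t,t'$ bounded, and set $\mu_k=2|k|V_k/\beta$. With $\tau=0$,

$$\Lambda(\mu,p)=\sum_jV(\varphi_j)-\mathcal E(V),\qquad\mathcal E(V)=\frac2\beta\sum_{k\ge1}k|V_k|^2.$$

The function with Fourier transform $|x|\hat v(x)$ is $O(1/(1+\theta^2))$, as are its derivatives. Integrating over the scales in (4) gives

$$\|\mu\|_1\lesssim\log N,\qquad\|\mu'\|_1+\|\mu\|_2^2\lesssim L,\qquad\|\mu''\|_\infty\lesssim L^3.$$

So Lemma 1 applies on $\mathcal D$ with any $\delta<1-a_2$. Together with rigidity, it yields

$$\mathbb E\big[e^{\sum_jV(\varphi_j)-\mathcal E(V)}1_{\mathcal D}\big]=(1+o(1))\,P_{n,1+\mu/n}(\mathcal D)=1+o(1). \tag{C2}$$

The $k$th Fourier coefficient of $f_x$ has modulus

$$\frac1{2\pi k}\Big|\int_{k\rho(x)/L}^{k\rho(x)/K}\hat v\,\Big|,$$

and $\int_0^\infty\hat v=\pi$. Hence

$$\mathcal E(tf_x)=t^2\sigma/2\beta+O(1). \tag{C3}$$

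If $|x-x'|\ge(\log N)/2K$, the supports of $f_x$ and $f_{x'}$ are disjoint. The cross term in $\mathcal E(V)$ is then a bounded multiple of

$$\iint f_x(\varphi)f_{x'}(\varphi')\,\ell''(\varphi-\varphi')\,d\varphi\,d\varphi'=O\big((K|x-x'|)^{-2}\big)=o(1). \tag{C4}$$

### 3. Errors of the test

Under $\mathsf H_0$, apply Chernoff's bound using (C1)–(C3). At a given grid point, the probability that both (5) and $\mathcal D$ hold is $O(L^{-(1+\epsilon)^2})$. A union bound shows that the false alarm probability tends to zero.

Under $\mathsf H_1(m)$ with $m=N^b$ and $b>0$, assume (6). Since $b<a_1$, with probability $1-o(1)$ at least $m/2$ localized levels lie farther than $(\log N)/K$ from all other localized levels. Condition on the localized positions, and let $x_i$ be the grid points nearest to these isolated levels.

We have $f(0)=\sigma$ and $|f'|\lesssim L$. On $\mathcal D$, only $O(B)$ displaced levels affect $F(x_i)$, and together they change it by $O(BL\log N/N)=o(1)$. Therefore

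$$F(x_i)=\sigma+F_{x_i}+O(1). \tag{C5}$$

Choose $0<b'<b$ for which (6) still holds, and define $t>0$ by $t^2\sigma/2\beta=b'\log N$. Put

$$Z_i=e^{tF_{x_i}-\mathcal E(tf_{x_i})}\,1_{\mathcal D}\,1\{|F_{x_i}-t\sigma/\beta|\le\epsilon\sigma\}.$$

Using (C2) and (C3) at $t$ and at $t\pm\beta\epsilon$ gives $\mathbb EZ_i=1+o(1)$. By (C2) and (C4), $\mathbb EZ_iZ_j\le1+o(1)$ for $i\ne j$. Also $\mathbb EZ_i^2\lesssim N^{b'}e^{t\epsilon\sigma}=o(m)$ for small $\epsilon$.

By Chebyshev's inequality, some $Z_i$ is positive with probability $1-o(1)$. For that $i$,

$$F(x_i)\ge(1-\epsilon)\sigma+\sqrt{2\sigma b'\log N/\beta}-O(1).$$

For small $\epsilon$, condition (6) with $b'$ makes this exceed the threshold in (5).

Condition (6) can be met for every $b_*<b<1$.

* If $b<a$, take $a_1=a$. Let $a_2$ approach $a/(1-\beta/2)$ from below when $\beta\le2(1-a)$, and approach 1 otherwise. Then $\big(\sqrt{a_2}-\sqrt{\beta(a_2-a)/2}\big)_+$ tends to $\sqrt{b_*}$.
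* If $b\ge a$, take $a_1=b+\epsilon'$ and $a_2=b+2\epsilon'$ with $\epsilon'$ small. Then $\sqrt{a_2}-\sqrt b=O(\epsilon')$, which is less than $\sqrt{\beta\epsilon'/2}$.

This proves part 2.

For part 3, take $a_1=a$ and $a_2$ close enough to 1 that $\beta(a_2-a)>2a_2$. With probability $1-o(1)$, a given localized level is isolated, and (C2) and (C3) give $F_{x_1}\ge-\epsilon\sigma$. By (C5), $F(x_1)\ge(1-\epsilon)\sigma-O(1)$. This exceeds the threshold in (5) for small $\epsilon$. ∎

## References

[1] O. Bohigas, M. J. Giannoni and C. Schmit, Phys. Rev. Lett. **52**, 1 (1984).

[2] E. J. Heller, Phys. Rev. Lett. **53**, 1515 (1984).

[3] S. H. Tekur, S. Kumar and M. S. Santhanam, *Exact distribution of spacing ratios for random and localized states in quantum chaotic systems*, arXiv:1801.05013.

[4] Y. Y. Atas, E. Bogomolny, O. Giraud and G. Roux, Phys. Rev. Lett. **110**, 084101 (2013).

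[5] M. V. Berry and M. Robnik, J. Phys. A **17**, 2413 (1984).

[6] O. Giraud, N. Macé, É. Vernier and F. Alet, Phys. Rev. X **12**, 011006 (2022); H. Yan, *Spacing ratios in mixed-type systems*, arXiv:2501.12874.

[7] H. I. Liou, H. S. Camarda and F. Rahn, Phys. Rev. C **5**, 1002 (1972); M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[8] G. E. Mitchell and J. F. Shriner, Jr., *Missing level corrections using neutron spacings*, IAEA report INDC(NDS)-0561 (2009).

[9] S. Ghosh, Probab. Theory Relat. Fields **163**, 643 (2015); R. Chhaibi and J. Najnudel, Electron. Commun. Probab. **23** (2018); D. Dereudre, A. Hardy, T. Leblé and M. Maïda, Commun. Pure Appl. Math. **74**, 172 (2021).

[10] Yu. I. Ingster, Math. Methods Statist. **6**, 47 (1997); D. Donoho and J. Jin, Ann. Statist. **32**, 962 (2004); P. Hall and J. Jin, Ann. Statist. **38**, 1686 (2010).

[11] K. Johansson, Bull. Sci. Math. **112**, 257 (1988); G. Lambert, Electron. J. Probab. **26** (2021), arXiv:1902.06611.

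[12] J.-P. Kahane, Ann. Sci. Math. Québec **9**, 105 (1985); N. Berestycki, Electron. Commun. Probab. **22** (2017). For circular ensembles, see G. Lambert and J. Najnudel, arXiv:2407.19817.

[13] M. V. Berry, Proc. R. Soc. Lond. A **400**, 229 (1985).

[14] R. Chhaibi, T. Madaule and J. Najnudel, Duke Math. J. **167**, 2243 (2018). See also Lambert in [11].

[15] J. P. Keating and N. C. Snaith, Commun. Math. Phys. **214**, 57 (2000); P. J. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010), Ch. 4.
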